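\documentclass[a4paper,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\red}{\mathit{red}}
\newcommand{\abstr}{\mathit{abstr}}
\newcommand{\inp}{\mathit{inp}}
\newcommand{\set}[1]{\{\,#1\,\}}

\begin{document}

\title{Path Abstraction for Markov Reward Models:\\A Short Correctness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Path Abstraction}
\institute{}
\maketitle

\begin{abstract}
Path abstraction replaces the paths of a Markov model through a chosen set of states by single transitions.
Hartmanns and Modderman showed that it turns a finite Markov reward model into another one, and that it is monotonically absorbing: an abstraction over $A$ has no effect on a subsequent abstraction over any $B\supseteq A$.
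In this paper, we give a short, self-contained proof of both results in their original generality, that is, for finite substochastic models with real rewards and arbitrary sets of states.
We combine probability and reward into one multiplicative weight and compare models on transitions only.
Monotonic absorption then amounts to regrouping one sum.
Finally, we recover their numerical recipe from a first-step equation for the same weight.
\end{abstract}

\section{Introduction}

Probabilistic model checking computes quantitative properties of stochastic systems~\cite{BK08}.
For a discrete-time Markov chain, the typical question is how likely a goal state is to be reached.
For a \emph{Markov reward model} (MRM), whose transitions also carry real numbers such as costs or durations, one asks in addition for the expected reward collected on the way.

\emph{Path abstraction}, due to \'Abrah\'am et al.~\cite{AJWKB10}, answers such questions in stages.
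Each stage selects a set of states and replaces the paths through it by direct transitions, and the intermediate models serve to refine counterexamples.
It is related to state elimination~\cite{Daw04,HHZ11} and to the censoring of Markov chains, where removing states in stages is a classical idea~\cite{Son99}.
Hartmanns and Modderman defined path abstraction over arbitrary sets, first for Markov chains~\cite{HM25} and then for MRMs~\cite{HM26a}.
They proved that the result $\abstr(A,\M)$ of abstracting a finite MRM $\M$ over $A$ is an MRM, and that \emph{monotonic absorption} holds:
\[
  \abstr(B,\abstr(A,\M))=\abstr(B,\M)\qquad\text{whenever }A\subseteq B.
\]

Their proof compares the two sides on state sequences of every length, and has three layers.
The first consists of concatenation and partition identities for the prefix-minimal preimages of a reduction map on words.
The second derives the theorems for probabilities, using an extra lemma on paths through removed states.
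By the authors' count~\cite{HM26b}, these take about six pages of~\cite{HM25}.
The third layer is a further computation for rewards~\cite[Sect.~4]{HM26a}.
They have since mechanised the results in Isabelle/HOL~\cite{HM26b}.
That development follows the earlier absorption proof for probabilities and again treats rewards separately.
It also proves that the sums involved converge, which its authors report as the most demanding step.

\paragraph{Contributions.}
We reprove well-definedness and monotonic absorption~\cite[Thms.~3 and~4]{HM26a} from the definitions, assuming only elementary facts about series.
As in the original, the state space is finite, the model may be substochastic, rewards may have either sign, and the abstraction sets may contain states from which they cannot be left.
Three things shorten the proof.
First, one weight carries both probability and reward, so no separate theorem for Markov chains is needed.
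Second, we check absorption on transitions only.
The one non-trivial case concerns a language that is its own preimage under reduction, so the partition theorem and the extra lemma~\cite[Thm.~2, Lemma~1]{HM26a} are not needed.
Third, convergence follows from two lines of inequalities, without spectral or measure theory.
We also obtain the matrix formula~\cite[Thm.~5]{HM26a} without counting visits to transitions.

The weight is that of Eisner's \emph{expectation semiring}~\cite{Eis02}, a version of which Buchholz and Kemper used for model checking~\cite{BK03}.
The idea of summing over preimages of the reduction map comes from~\cite{HM25}.
The values of an abstraction on transitions are also known~\cite[Sect.~5]{HM25},~\cite[Lemma~2]{HM26a}.
Those papers use them for computation, after absorption has been proved; we derive them first and base the proof on them.

\section{Background}

We recall the setting of~\cite{HM26a} and then express it in terms of weights.
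Throughout, $S$ is a finite non-empty set of states.

\subsection{Languages and Words}

We write $S^*$ for the set of words over $S$, $S^+$ for the non-empty words, $\varepsilon$ for the empty word, and $|x|$ for the length of $x$.
Juxtaposition denotes concatenation, so $sA^*t=\set{sut\colon u\in A^*}$.
For $L\subseteq S^*$, the set $L_\perp$ consists of the words of $L$ that have no strict prefix in $L$.

\begin{definition}
For $A\subseteq S$, the \textbf{reduction} $\red_A\colon S^*\to S^*$ shortens each maximal block of consecutive letters from $A$ to its first letter.
We set $F_A(x)=(\red_A^{-1}(x))_\perp$.
\end{definition}
The preimages of $x=x_1\cdots x_n\in S^+$ can be listed directly.
If two consecutive letters of $x$ lie in $A$, there are none.
Otherwise, they are the words
\begin{equation}\label{eq:preimages}
  x_1u_1\,x_2u_2\cdots x_nu_n,\quad
  \text{with $u_i\in A^*$ if $x_i\in A$, and $u_i=\varepsilon$ if $x_i\notin A$.}
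\end{equation}
Such a word determines the $u_i$, which are the pieces that $\red_A$ deletes.
A prefix of it reduces to $x$ exactly if it includes the last retained letter $x_n$.
Hence the word lies in $F_A(x)$ exactly if $u_n=\varepsilon$.

\subsection{Markov Reward Models}

\begin{definition}\label{def:mrm}
A \textbf{Markov reward model} is a tuple $\M=(S,s_0,\P,R)$ with $s_0\in S$, $\P\colon S^+\to[0,1]$ and $R\colon S^+\to\RR$ such that, for all $s\in S$ and $x,y\in S^*$,
\begin{enumerate}
\item $\sum_{t\in S}\P(st)\leqslant1$;
\item $\P(s)=1$ and $\P(xsy)=\P(xs)\P(sy)$;
\item $R(s)=0$, and $R(xsy)=R(xs)+R(sy)$ if $\P(xsy)>0$;
\item $R$ vanishes wherever $\P$ does.
\end{enumerate}
\end{definition}
Markov chains are the case $R=0$.

We compute with \emph{dual numbers} $a+\delta b$, where $a,b\in\RR$ and $\delta^2=0$.
A sum of dual numbers converges absolutely if both of its components do.
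As over $\RR$, such sums may be regrouped and multiplied out term by term.
The \textbf{weight} of a word $x\in S^+$ and of a language $L\subseteq S^+$ are
\[
  w(x)=\P(x)+\delta\,\P(x)R(x)\qquad\text{and}\qquad w(L)=\sum_{y\in L}w(y).
\]
Under condition~4, $w$ determines both $\P$ and $R$.
Moreover, since
$p(1+\delta r)\cdot p'(1+\delta r')=pp'(1+\delta(r+r'))$,
conditions~2 and~3 together say that $w(s)=1$ and $w(xsy)=w(xs)w(sy)$.
They are thus equivalent to the \emph{product rule}
\begin{equation}\label{eq:product}
  w(x_1\cdots x_n)=\prod_{i=1}^{n-1}w(x_ix_{i+1})\qquad\text{for all }x_1\cdots x_n\in S^+.
\end{equation}
In particular, given $S$ and $s_0$, an MRM is determined by its \emph{transition weights} $w(st)$ for $s,t\in S$.

\section{Path Abstraction}

The following is~\cite[Defs.~13 and~14]{HM26a}.

\begin{definition}\label{def:abstr}
Let $\M=(S,s_0,\P,R)$ be an MRM and $A\subseteq S$.
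The \textbf{input states} of $A$ form the set
\[
  \inp(\M,A)=\set{s\in A\colon s=s_0\text{ or }\P(rs)>0\text{ for some }r\in S\setminus A},
\]
and the other states of $A$ are called \textbf{interior}.
The \textbf{path abstraction} $\abstr(A,\M)=(S,s_0,\P_A,R_A)$ is given by
\begin{align*}
  \P_A(x)&=\begin{cases}
    1&\text{if }|x|=1,\\
    \sum_{y\in F_A(x)}\P(y)&\text{if $|x|\geqslant2$ and no letter of $x$ is interior},\\
    0&\text{otherwise},
  \end{cases}\\
  R_A(x)&=\begin{cases}
    \frac{1}{\P_A(x)}\sum_{y\in F_A(x)}\P(y)R(y)&\text{if $|x|\geqslant2$ and $\P_A(x)>0$},\\
    0&\text{otherwise}.
  \end{cases}
\end{align*}
\end{definition}
Lemma~\ref{lem:factor} below shows that these sums converge absolutely.
The division disappears when we pass to the weight $w_A=\P_A+\delta\,\P_AR_A$.
We have $w_A(s)=1$ for $s\in S$ and, for $|x|\geqslant2$,
\begin{equation}\label{eq:abstr}
  w_A(x)=\begin{cases}
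    w(F_A(x))&\text{if no letter of $x$ is interior},\\
    0&\text{otherwise}.
  \end{cases}
\end{equation}
The first case is also correct when $\P_A(x)=0$, because every word in $F_A(x)$ then has probability zero and hence weight zero.

\section{Correctness Properties}

We first show that the abstraction is an MRM, finding its transition weights along the way, and then deduce monotonic absorption.

\subsection{Well-definedness}

Fix an MRM $\M=(S,s_0,\P,R)$ and a set $A\subseteq S$.
We start with convergence.
The idea is that, from every state, at least half of the probability of ever leaving $A$ is attained within a fixed number of steps.

\begin{lemma}\label{lem:conv}
Let $s\in A$.
Then $\sum_{t\notin A}\sum_{y\in sA^*t}\P(y)\leqslant1$, and $w(sA^*t)$ converges absolutely for every $t\in S\setminus A$.
\end{lemma}

\begin{proof}
For $i,j\in A$, put $K(i,j)=\P(ij)$ and $e(i)=\sum_{t\notin A}\P(it)$.
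Then $(K^ne)(s)$ is the total probability of the words in $sA^n(S\setminus A)$.
We compare vectors entrywise and write $\one$ for the all-ones vector.
Since $0\leqslant e\leqslant\one-K\one$, telescoping gives
\[
  h_m:=\sum_{n<m}K^ne\leqslant\one-K^m\one\leqslant\one.
\]
So $h_m$ increases to a limit $h\leqslant\one$, which is the first claim.
As $A$ is finite, some $m$ satisfies $h\leqslant2h_m$.
Rearranging non-negative terms, we get
\begin{equation}\label{eq:bound}
  \sum_{n\geqslant0}(n+1)K^ne=\sum_{k\geqslant0}K^kh
  \leqslant2\sum_{k\geqslant0}K^kh_m=2\sum_{n<m}K^nh\leqslant2m\one.
\end{equation}
The second claim follows, as $|R(y)|\leqslant(n+1)\max_{i,j\in S}|R(ij)|$ for $y\in sA^nt$.
\qed
\end{proof}

\begin{lemma}\label{lem:factor}
For $x=x_1\cdots x_n\in S^+$, the sum $w(F_A(x))$ converges absolutely, and
\[
  w(F_A(x))=\prod_{i=1}^{n-1}f(x_ix_{i+1}),\quad\text{where }
  f(st)=\begin{cases}
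    w(st)&\text{if }s\notin A,\\
    w(sA^*t)&\text{if }s\in A,\ t\notin A,\\
    0&\text{if }s,t\in A.
  \end{cases}
\]
\end{lemma}

\begin{proof}
If two consecutive letters of $x$ lie in $A$, both sides are zero.
Otherwise, $F_A(x)$ consists of the words~\eqref{eq:preimages} with $u_n=\varepsilon$.
By~\eqref{eq:product}, such a word has weight $\prod_{i<n}w(x_iu_ix_{i+1})$.
The sum of the $i$-th factor over the permitted $u_i$ is $f(x_ix_{i+1})$, and it converges absolutely by Lemma~\ref{lem:conv}.
Multiplying these $n-1$ sums gives the claim.
\qed
\end{proof}

\begin{theorem}\label{thm:wd}
For every MRM $\M$ and every $A\subseteq S$, $\abstr(A,\M)$ is an MRM.
Its transition weights are
\begin{equation}\label{eq:trans}
  w_A(st)=\begin{cases}
    w(st)&\text{if }s\notin A,\\
    w(sA^*t)&\text{if }s\in\inp(\M,A),\ t\notin A,\\
    0&\text{otherwise},
  \end{cases}
\end{equation}
and, for $|x|\geqslant2$,
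\begin{equation}\label{eq:first}
  w_A(x)=w(F_A(x))\quad\text{if the first letter of $x$ is not interior.}
\end{equation}
\end{theorem}

\begin{proof}
If $t$ is interior, then $f(st)=0$ for all $s$: either $s\in A$, or $s\notin A$ and $\P(st)=0$.
By Lemma~\ref{lem:factor}, $w(F_A(x))$ therefore vanishes whenever a letter of $x$ after the first is interior.
So~\eqref{eq:abstr} implies~\eqref{eq:first}.
In particular, $w_A(st)=f(st)$ unless $s$ is interior, in which case $w_A(st)=0$.
This is~\eqref{eq:trans}.

Next, $w_A$ obeys the product rule~\eqref{eq:product}, which is trivial for $|x|=1$.
Let $|x|\geqslant2$.
If $x$ has an interior letter, both sides vanish by~\eqref{eq:abstr}.
If it has none, the rule is Lemma~\ref{lem:factor}.
Thus conditions~2 and~3 of Definition~\ref{def:mrm} hold.
Condition~1 follows from~\eqref{eq:trans} and Lemma~\ref{lem:conv}, and condition~4 holds by definition.
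Finally, $\P_A\geqslant0$, so conditions~1 and~2 force $\P_A\leqslant1$.
\qed
\end{proof}

\subsection{Monotonic Absorption}

The idea is that shortening the visits of a path to $A\subseteq B$ changes neither where the path starts nor where it leaves $B$.

\begin{theorem}\label{thm:absorb}
For every MRM $\M$ and all $A\subseteq B\subseteq S$,
\[
  \abstr(B,\abstr(A,\M))=\abstr(B,\M).
\]
\end{theorem}

\begin{proof}
Both sides are MRMs by Theorem~\ref{thm:wd}, so we compare transition weights.
By~\eqref{eq:trans}, $\M$ and $\abstr(A,\M)$ agree on all transitions that start outside $B$.
Hence $B$ has the same input states in both.
Applying~\eqref{eq:trans} to the abstraction of each over $B$, we see that it only remains to prove
\begin{equation}\label{eq:exit}
  w_A(L)=w(L)\quad\text{for $L=sB^*t$ with $s\in\inp(\M,B)$ and $t\notin B$.}
\end{equation}
Reduction deletes only letters of $A\subseteq B$, and never the first letter of a word.
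As $t\notin B$, a word thus lies in $L$ if and only if its reduction does; that is, $\red_A^{-1}(L)=L$.
Therefore
\[
  w_A(L)=\sum_{x\in L}w(F_A(x))=\sum_{x\in L}w(\red_A^{-1}(x))=w(L).
\]
The first equality is~\eqref{eq:first}.
It applies because $s$ equals $s_0$ or has a predecessor outside $B\supseteq A$, and so is not an interior state of $A$.
The second holds because $x$ ends in $t\notin A$, which forces $u_n=\varepsilon$ in~\eqref{eq:preimages}.
The third groups the words of $L$ by their reductions, which is allowed because $w(L)$ converges absolutely by Lemma~\ref{lem:conv} applied to $B$.
\qed
\end{proof}

\begin{remark}
Let $G\subseteq S\setminus\set{s_0}$ be a set of goal states, $B=S\setminus G$, and $t\in G$.
The components of $w(s_0B^*t)$ are the reachability probability of $t$ and the expected reward to reach $t$ in the sense of~\cite[Sect.~2.3]{HM26a}.
By~\eqref{eq:exit}, abstracting over any set disjoint from $G$ preserves both.
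\end{remark}

\section{Numerical Recipe}

By~\eqref{eq:trans}, computing an abstraction means computing the weights $w(sA^*t)$.
We state the resulting matrix formulas and then prove them.
Again, we fix an MRM $\M$ and a set $A\subseteq S$.

\subsection{Results}

Following~\cite[Sect.~5.1]{HM26a}, let
\begin{align*}
  O&=\set{t\in S\setminus A\colon\P(it)>0\text{ for some }i\in A},\\
  U&=\set{i\in A\colon\P(y)>0\text{ for some }y\in iA^*O},\\
  U_1&=\set{i\in A\colon\P(it)>0\text{ for some }t\in O}.
\end{align*}
Define $T,V\in\RR^{U\times U}$ by $T(i,j)=\P(ij)$ and $V(i,j)=\P(ij)R(ij)$.
Let $T_{ij}$ agree with $T$ in entry $(i,j)$ and be zero elsewhere.
For $t\in O$, define $b_t,c_t\in\RR^U$ by $b_t(i)=\P(it)$ and $c_t(i)=\P(it)R(it)$.

\begin{theorem}\label{thm:num}
The series $Q=\sum_{k\geqslant0}T^k$ converges to $(\Id-T)^{-1}$.
For all $s\in\inp(\M,A)\cap U$ and $t\in O$,
\begin{equation}\label{eq:matrix}
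  \P_A(st)=(Qb_t)(s)\quad\text{and}\quad\P_A(st)R_A(st)=(QVQb_t+Qc_t)(s).
\end{equation}
Written out, the second identity is the formula of~\cite[Thm.~5]{HM26a}:
\begin{equation}\label{eq:expanded}
\begin{aligned}
  \P_A(st)R_A(st)={}&\sum_{r\in U_1}\ \sum_{i,j\in U\colon R(ij)\neq0}(QT_{ij}Q)(s,r)\,\P(rt)R(ij)\\
  &+Q(s,s)\,\P(st)R(st)\\
  &+\sum_{i\in U\setminus\{s\}\colon R(it)\neq0}(Q-\Id)(s,i)\,\P(it)R(it).
\end{aligned}
\end{equation}
\end{theorem}

\subsection{Proofs}

We apply the usual first-step analysis~\cite[Ch.~10]{BK08} to weights.

\begin{proof}[of Theorem~\ref{thm:num}]
Take $K$ and $h$ from the proof of Lemma~\ref{lem:conv}.
For $i,j\in U$, we have $h(j)>0$ and $T^k(i,j)h(j)\leqslant(K^kh)(i)$.
So $Q$ converges by~\eqref{eq:bound}, and $Q=\Id+TQ$ shows that it inverts $\Id-T$.

Put $g(i)=w(iA^*t)$ for $i\in A$; this is zero for $i\notin U$.
Splitting off the first transition gives, on $U$,
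\[
  g=(b_t+\delta c_t)+(T+\delta V)g.
\]
With $g=p+\delta q$ for real vectors $p$ and $q$, this reads $p=b_t+Tp$ and $q=c_t+Vp+Tq$.
Hence $p=Qb_t$ and $q=Q(Vp+c_t)$.
As $w_A(st)=g(s)$ by~\eqref{eq:trans}, we obtain~\eqref{eq:matrix}.

The first line of~\eqref{eq:expanded} is $(QVQb_t)(s)$, because $V=\sum_{i,j\in U}R(ij)T_{ij}$ and $b_t$ vanishes outside $U_1$.
The other two lines are the terms $i=s$ and $i\neq s$ of $(Qc_t)(s)=\sum_{i\in U}Q(s,i)c_t(i)$.
\qed
\end{proof}

\section{Conclusion}

We reproved that path abstraction of finite MRMs over arbitrary sets of states is well-defined and monotonically absorbing.
With probability and reward combined into one weight, the first property comes from multiplying out sums and the second from regrouping a sum.
The numerical recipe consists of the two components of one linear equation for that weight.
Setting $R=0$ gives the corresponding results for Markov chains.

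\end{document}
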